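\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newcommand{\RE}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\bp}{\bar p}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EBIC}{{\rm EBIC}}

\begin{document}

\begin{center}
{\large\bf Forward selection for ultra-high dimensional varying coefficient models without an irrepresentable condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cheng, Honda and Zhang proved that forward selection is consistent in sparse varying coefficient models under an irrepresentable-type condition, imposed at every proper subset of the true model. Other guarantees replace it by eigenvalue conditions involving many irrelevant covariates at once. We show that the variation of the coefficients can do the work of both. We add a polynomial-time step to the forward procedure. This step never selects an irrelevant covariate, provided that the true covariates together with any \emph{one} other covariate are well conditioned. The irrepresentable condition is then needed only where the coefficient functions still missing are linearly dependent. If the coefficient functions are linearly independent, and conditioning on the index variable creates no new collinearity, it is not needed at all. We characterize exactly which covariates can be guaranteed under such local eigenvalue conditions, and the new step finds them. With $p_0$ true covariates among $p\ge n$, a sup-norm margin of linear independence of order $\sqrt{p_0}(n^{-1}\log p)^{2/5}$ suffices, and the order $(n^{-1}\log p)^{2/5}$ is necessary.
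\end{abstract}

\section{Introduction}\label{sec:intro}

We study the selection of covariates in the varying coefficient model
\begin{equation}\label{model}
Y=\sum_{j=0}^p\beta_j(T)X_j+\epsilon ,
\end{equation}
from $n$ independent copies $(X_{i\cdot},T_i,Y_i)$ of $(X,T,Y)$. Here $X=(X_0,\ldots,X_p)^T$, $X_0\equiv1$, and the index variable $T$ takes values in $[0,1]$. The intercept is always retained, so the target is $S_0=\{0\}\cup\{j:\beta_j\not\equiv0\}$. Its size $p_0$ is small, while $p$ may grow almost exponentially with $n$.

Cheng, Honda and Zhang \cite{CHZ} add covariates one at a time by the reduction in the residual sum of squares (RSS) of a spline fit, and stop by the BIC or the EBIC \cite{CC}. Their Theorems 1 and 2 give selection consistency. (We refer throughout to the 2014 preprint; the journal version states its guarantees as screening consistency.) Their eigenvalue condition X(2) is local: it involves one irrelevant covariate at a time. The price is their Assumption B(1). At every $S\subsetneq S_0$, some missing true covariate must have a much larger coefficient in its extended marginal model than every irrelevant covariate has. This is a condition of irrepresentable type, as in \cite{LC}, and \cite{CHZ} regard such conditions as unavoidable for forward procedures.

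The other polynomial-time guarantees that we know of avoid B(1) by giving up locality. The adaptive group Lasso is analysed under a sparse Riesz condition in \cite{WHL}, and the Lasso under restricted eigenvalue conditions in \cite{BRT}. Forward screening \cite{Wang,HL} allows false selections and needs eigenvalue bounds for all the sets that may be visited. For linear models, Zhang \cite{Zhang} and Kozbur \cite{Kozbur} bound the number of greedy steps by a multiple of $p_0$ that depends on sparse eigenvalues. Lower bounds of a similar form hold for orthogonal matching pursuit \cite{SGJN}, and \cite{LMW} gives complexity-theoretic evidence that the dependence on the restricted condition number is unavoidable. In all of these guarantees, many irrelevant covariates must be well conditioned jointly with the true ones.

We show that a varying coefficient model is easier than a linear model in this respect. It supplies a family of sparse vectors $\beta(t)=(\beta_0(t),\ldots,\beta_p(t))^T$ supported in $S_0$. If $\beta_l$ is not a linear combination of the other coefficient functions, some combination of these vectors is the $l$th unit vector. This is impossible for $l\notin S_0$. Without global eigenvalue conditions we cannot estimate $\beta(t)$. We can, however, estimate $\RE(XX^T)\beta(t)$, and that is enough to test the property. We call a step based on this test \emph{certified}. The results are as follows.

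\begin{itemize}
\item Under the local eigenvalue condition alone, certified steps select no irrelevant covariate. They continue until the missing coefficient functions are \emph{tied} by approximate linear relations (Theorem \ref{thm1}).
\item The procedure that takes a certified step when it can, and an RSS step otherwise, is selection consistent. A condition like B(1) is needed only at those $S$ for which $S_0\setminus S$ is tied (Theorem \ref{thm2}). This covers the setting of \cite{CHZ}. It also covers designs in which B(1), the sparse Riesz condition and the restricted eigenvalue condition all fail (Example \ref{ex1}).
\item No procedure can guarantee a covariate in an exactly tied set, and our margin of linear independence is minimax optimal up to a factor $\sqrt{p_0}$ (Theorem \ref{thm3}). A small random perturbation of any coefficient functions removes all ties (Proposition \ref{prop1}).
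\end{itemize}

The subspace idea comes from signal processing. For several response vectors measured with the \emph{same} design matrix, it is the MUSIC algorithm \cite{Schmidt,FB}. Davies and Eldar \cite{DE} give the rank condition for identifiability and a rank-aware greedy algorithm, and \cite{LBJ,KLY} combine MUSIC with greedy steps. In model (\ref{model}) each covariate vector is seen with only one response, and its distribution depends on $T$, so these results do not apply. We transport local moments to a common Gram matrix with weights of the kind used for debiasing and balancing in \cite{JM,AIW}. We measure the distance to the resulting subspace in the maximum norm, as in \cite{CT,RT}. What we believe to be new is the resulting test, its guarantees under local conditions, and the description of its reach by tied sets.

There are limitations. Certified steps cost more than RSS steps, although their cost is polynomial. They bring no gain for a group of covariates whose coefficients are all constant, unless the group is small. We do not know whether the factor $\sqrt{p_0}$ can be removed in polynomial time.

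Section \ref{sec:method} describes the procedure and Section \ref{sec:theory} states the assumptions and results. Section \ref{sec:examples} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Method}\label{sec:method}

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms, and $e_l$ is the $l$th unit vector. For a random variable $g$, put $\|g\|=(\RE g^2)^{1/2}$. We write
\[
\Sigma=\RE(XX^T),\qquad \Sigma(t)=\RE(XX^T\mid T=t),\qquad \hS=n^{-1}\sum_{i=1}^nX_{i\cdot}X_{i\cdot}^T ,
\]
and a subscript $A$ denotes restriction to the indices in $A$. Given a resolution $L$, put
\[
\bp=\max\{p,n\},\qquad r_n=(L\log\bp/n)^{1/2}+L^{-2}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Extended marginal models}

Take the $L$-dimensional space of splines of a fixed order, at least two, with equally spaced knots. For an index set $A$, let $P_A$ be the orthogonal projection of $\RR^n$ onto the vectors $(\sum_{j\in A}g_j(T_i)X_{ij})_{i\le n}$, where the $g_j$ are splines. With ${\bf Y}=(Y_1,\ldots,Y_n)^T$ and a fixed $\eta\ge0$, define
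\[
\widehat\sigma_A^2=n^{-1}|{\bf Y}-P_A{\bf Y}|^2,\qquad
\EBIC(A)=n\log\widehat\sigma_A^2+\pi_n\#A,
\]
where $\pi_n=L(\log n+2\eta\log p)$. The choice $\eta=0$ gives the BIC.

The population counterpart of $P_A{\bf Y}$ is
\[
m_A=\sum_{j\in A}\bar\beta^A_j(T)X_j,\qquad
\bar\beta^A(t)=\Sigma_A(t)^{-1}\RE(X_AY\mid T=t).
\]
The population and sample gains from adding $l$ to $S$ are
\[
\Delta(l\mid S)=\|m_{S\cup\{l\}}-m_S\|,\qquad
\widehat\Delta(l\mid S)=(\widehat\sigma_S^2-\widehat\sigma_{S\cup\{l\}}^2)^{1/2}.
\]

\subsection{Transport to a common Gram matrix}

Local averages of $XY$ estimate $\Sigma(t)\beta(t)$. These vectors cannot be combined across $t$, because the matrix changes. We therefore estimate $\hS\beta(t)$.

Divide $[0,1]$ into $L$ cells $I_1,\ldots,I_L$ of equal length. On $I_k$ use the coordinate $u=Lt-k+1\in[0,1]$ and the functions $\phi_0(u)=1-u$ and $\phi_1(u)=u$. Write $u_i$ for the coordinate of $T_i$. A \emph{node} is a pair $z=(k,s)$ with $s\in\{0,1\}$. Its location $t_z=(k-1+s)/L$ is an endpoint of $I_k$.

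For each node $z=(k,s)$ and each $m\in\{0,\ldots,p\}$, consider weights $a\in\RR^n$ that vanish when $T_i\notin I_k$. Let $a^{z,m}$ be the shortest minimizer of the convex function
\begin{equation}\label{weights}
Q_{z,m}(a)=\max_{s'\in\{0,1\}}\Big|\frac Ln\sum_ia_i\phi_{s'}(u_i)X_{i\cdot}-1\{s'=s\}\hS e_m\Big|_\infty
+r_n\Big(\frac Ln\sum_ia_i^2\Big)^{1/2}.
\end{equation}
These weights do not depend on the responses. Define
\[
\widehat\theta_z=\Big(\frac Ln\sum_ia_i^{z,m}Y_i\Big)_{0\le m\le p},\qquad
Q_z=\max_mQ_{z,m}(a^{z,m}).
\]
Lemma \ref{lem1} shows that the observable number $Q_z$ bounds $|\widehat\theta_z-\hS\beta(t_z)|_\infty$ up to a constant, whether or not good weights exist.

\subsection{Forward selection procedure}

Fix a width $d\ge1$. The main case is $d=1$. For $l\notin S$ define the score
\begin{equation}\label{score}
R(l\mid S)=\min_{D,\gamma,\psi}\Big\{\Big|\hS(e_l-\gamma)-\sum_z\psi_z\widehat\theta_z\Big|_\infty+\sum_zQ_z|\psi_z|\Big\}.
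\end{equation}
The minimum is over sets $D$ with $l\notin D$ and $\#D<d$, vectors $\gamma$ supported on $S\cup D$, and $\psi\in\RR^{2L}$. For $d=1$ the set $D$ is empty and (\ref{score}) is a single linear program.

\medskip\noindent{\bf Algorithm.} Choose a threshold $\zeta$, start from $S=\{0\}$, and repeat the following.
\begin{description}
\item{\it Certified step.} If $\min_{l\notin S}R(l\mid S)\le\zeta$, add a minimizer to $S$.
\item{\it RSS step.} Otherwise let $l^*$ maximize $\widehat\Delta(l\mid S)$. Add $l^*$ if $\EBIC(S\cup\{l^*\})<\EBIC(S)$. If not, stop and return $S$.
\end{description}
Without the certified step this is the algorithm of \cite{CHZ}. The weights require $2L(p+1)$ second-order cone programs, solved once. Each step then requires $O(p^d)$ linear programs.

\subsection{Tied sets}\label{sec:tied}

Fix a constant $C_J$. Let $J$ be the union of the closures of those cells on which, for almost every $t$,
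\begin{equation}\label{transport}
(v^T\Sigma e_m)^2\le C_J\,v^T\Sigma(t)v\qquad\mbox{for all }v\in\RR^{p+1}\mbox{ and all }m.
\end{equation}
The set $J$ may be empty, and the algorithm does not need to know it. For bounded covariates, the Cauchy--Schwarz inequality shows that (\ref{transport}) follows from $\Sigma(t)\succeq c\Sigma$. This says that conditioning on $T=t$ creates no new collinearity. It does not restrict the collinearity present in $\Sigma$, which may be singular. It holds in each of the following cases.
\begin{itemize}
\item $X$ and $T$ are independent or, more generally, the conditional law of $X$ given $T=t$ dominates a fixed multiple of its marginal law.
\item $X=\Lambda F+Z$, where $Z$ is centred and independent of $(F,T)$, and $\RE(FF^T\mid T=t)\succeq c\,\RE(FF^T)$.
\item All the matrices $\Sigma(t)$ have their eigenvalues in a fixed compact subset of $(0,\infty)$.
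\end{itemize}

For $l\notin H$ put
\[
\delta_l(H)=\inf_{c\in\RR^H}\ \sup_{t\in J}\Big|\beta_l(t)-\sum_{j\in H}c_j\beta_j(t)\Big| ,
\]
with $\delta_l(H)=0$ if $J$ is empty. For $\delta\ge0$, a nonempty set $H\subset S_0\setminus\{0\}$ is \emph{$\delta$-tied} if
\[
\delta_l\big(H\setminus(D\cup\{l\})\big)\le\delta\qquad\mbox{for all }l\in H\mbox{ and all }D\subset H\setminus\{l\}\mbox{ with }\#D<d.
\]
For $d=1$, this says that each function in $H$ is within $\delta$ of the span of the other functions in $H$.

Since $\delta_l(H)$ decreases as $H$ grows, a union of $\delta$-tied sets is $\delta$-tied. The union of all of them is the \emph{core} $\cK_d(\delta)$, which may be empty. In particular, it is empty for every $d$ if $\delta$ is smaller than
\begin{equation}\label{margin}
\delta_*=\min_{l\in S_0\setminus\{0\}}\delta_l\big(S_0\setminus\{0,l\}\big).
\end{equation}

\section{Assumptions and theoretical properties}\label{sec:theory}

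The width $d$ and the constants below are fixed. Everything else may depend on $n$.

\medskip\noindent{\bf Assumption T.} $T$ has a density $f_T$ with $C_{T1}\le f_T\le C_{T2}$ on $[0,1]$, where $C_{T1}>0$.

\medskip\noindent{\bf Assumption X.} X(1): $|X_j|\le C_{X1}$ for all $j$. X(2): $\lambda_{\min}(\Sigma_A(t))\ge C_{X2}>0$ for all $t$ and all $A=S_0\cup F$ with $\#F\le d$.

\medskip\noindent{\bf Assumption E.} $\RE\{\exp(x\epsilon)\mid X,T\}\le\exp(C_Ex^2/2)$ for all $x\in\RR$, and $\RE\epsilon^2$ is bounded away from zero.

\medskip\noindent{\bf Assumption B.} The $\beta_j$ are twice continuously differentiable, and $\sum_j(\|\beta_j\|_\infty+\|\beta_j''\|_\infty)\le C_B$.

\medskip
For $d=1$ these are among the assumptions of \cite{CHZ}, with one proviso. Their X(2) is written for $S\cup\{l\}$ with $S\subsetneq S_0$, whereas we include $S=S_0$. Their proof of Theorem 2(ii) also inverts the matrices belonging to $S_0\cup\{l\}$. Sets of this size cannot be left unrestricted: an irrelevant covariate in the span of $X_{S_0}$ can in general be exchanged for a true one.

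The first theorem uses no condition like B(1).

\begin{thm}\label{thm1}
Suppose that Assumptions T, X, E and B hold and $p_0r_n^2\to0$. There are positive constants $c_1$ and $C_1$, depending only on $d$, $C_J$ and the constants in the assumptions, with the following property. With probability tending to one, for all $S$ with $0\in S\subset S_0$ and all $\delta>0$:
\begin{description}
\item{(i)} $R(l\mid S)\ge c_1(p_0+d)^{-1/2}$ for every $l\notin S_0$.
\item{(ii)} If $S\ne S_0$ and $S_0\setminus S$ is not $\delta$-tied, then $R(l\mid S)\le C_1r_n/\delta$ for some $l\in S_0\setminus S$.
\item{(iii)} If
\begin{equation}\label{threshold}
C_1r_n/\delta\le\zeta<c_1(p_0+d)^{-1/2},
\end{equation}
then the certified steps, run by themselves, end at a set $\widehat S$ with $S_0\setminus\cK_d(\delta)\subset\widehat S\subset S_0$.
\end{description}
\end{thm}

Take $d=1$ and $L\asymp(n/\log\bp)^{1/5}$. For a suitable $\zeta$, the certified steps then recover $S_0$ exactly as soon as
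\begin{equation}\label{rate}
\delta_*\ge C\sqrt{p_0}\,(\log\bp/n)^{2/5}.
\end{equation}
The threshold need not be tuned in the regime of \cite{CHZ}. If $p_0$ is at most a power of $\log n$ and $\delta\ge n^cr_n$, then $\zeta=\exp(-\sqrt{\log n})$ satisfies (\ref{threshold}) for large $n$.

To go beyond the complement of the core we use RSS steps. The next assumption concerns a family $\cF$ of proper subsets of $S_0$.

\medskip\noindent{\bf Assumption G.}
\begin{description}
\item{G(1)} There is a sequence $\kappa_n$ with $\kappa_n/(p_0r_n)\to\infty$ such that, for all $S\in\cF$,
\[
\max_{j\in S_0\setminus S}\Delta(j\mid S)\ge\kappa_n+\max_{l\notin S_0}\Delta(l\mid S).
\]
\item{G(2)} For $S\in\cF$ and $l\notin S$, the coefficients of $m_S$ and of $m_{S\cup\{l\}}$ satisfy Assumption B.
\end{description}

\begin{thm}\label{thm2}
Suppose that the conditions of Theorem \ref{thm1} and (\ref{threshold}) hold, and that $\log\bp+nL^{-4}=o(\pi_n)$. Suppose that Assumption G holds for
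\[
\cF=\{S:\ 0\in S\subset S_0,\ S_0\setminus S\mbox{ is $\delta$-tied}\}.
\]
Then, with probability tending to one, the algorithm adds only members of $S_0$ and stops at $S_0$. In particular, if $\cK_d(\delta)$ is empty, this holds without Assumption G.
\end{thm}

Theorem \ref{thm2} covers the setting of \cite{CHZ}, with the proviso above. Indeed,
\[
\Delta(l\mid S)^2=\RE\big\{\bar\beta_l^{S\cup\{l\}}(T)^2\,v_l(T)\big\},
\]
where $v_l(t)\in[C_{X2},C_{X1}^2]$ is the residual variance of $X_l$ given $X_S$ at $T=t$. Hence their B(1), with a large constant, and their B(2) give G(1) for all $S\subsetneq S_0$. Their B(4)--(5) give G(2) and Assumption B. They assume $L\ge cn^{1/5}$ and a polylogarithmic $p_0$, and their B(2)--(3) imply $r_n=O(n^{-c})$ and $\log\bp=o(\pi_n)$. The remaining conditions therefore hold with $d=\delta=1$ and $\zeta=\exp(-\sqrt{\log n})$, even if $J$ is empty.

The next theorem shows that the core, the margin and condition (\ref{transport}) are not artefacts of the method.

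\begin{thm}\label{thm3}
Let $T$ be uniform and let $\epsilon$ be standard normal and independent of $(X,T)$.
\begin{description}
\item{(i)} Fix coefficient functions satisfying Assumption B, and let $\cK=\cK_d(0)$ be their core for $J=[0,1]$. Suppose that $\cK$ is nonempty and $p+1\ge p_0+\#\cK$. Then there are covariates independent of $T$, and a second coefficient vector with support $S_0'$, such that both models satisfy Assumptions X and B, both give the same distribution of $(X,T,Y)$, and $S_0\cap S_0'=S_0\setminus\cK$.
\item{(ii)} Let $d=1$, $\log p\le n$, and let $p$ be large. There is a finite family of models with $X$ independent of $T$ and $p_0=3$, satisfying Assumptions X and B with absolute constants, in which $\beta_j\ge1$ for all $j\in S_0\setminus\{0\}$ and
\[
\delta_*\ge\tfrac1{12}(\log p/n)^{2/5}.
\]
Every estimator of $S_0$ errs with probability at least $1/2$ in some model of this family.
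\item{(iii)} Let $d=1$. There are two models satisfying Assumptions X and B, each with coefficient functions that are linearly independent on every interval, which have different supports and give the same distribution of $(X,T,Y)$.
\end{description}
\end{thm}

For fixed coefficient functions and $J=[0,1]$, we have $\cK_d(\delta)=\cK_d(0)$ for all small $\delta$, because only finitely many distances are involved. By part (i), a procedure that always avoids false selections under Assumption X cannot guarantee any member of the core. By Theorem \ref{thm1}, the certified steps find everything else. Part (ii) shows that (\ref{rate}) is optimal up to the factor $\sqrt{p_0}$ when $p\ge n$, even for strong signals. Part (iii) shows that (\ref{transport}) cannot simply be omitted.

Finally, ties are exceptional. The argument is the usual one in the smoothed analysis of matrices \cite{SST}.

\begin{prop}\label{prop1}
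Let $J=[0,1]$, $q=p_0-1\ge1$ and $\tau>0$. For $j\in S_0\setminus\{0\}$ let
\[
\beta_j(t)=\beta_j^0(t)+\tau q^{-4}\sum_{k=1}^q\xi_{jk}\cos(k\pi t),
\]
where the $\beta_j^0$ are arbitrary functions satisfying Assumption B and the $\xi_{jk}$ are independent and uniform on $[-1,1]$. Then Assumption B holds with $C_B+11\tau$ in place of $C_B$, and
\[
{\rm P}(\delta_*\le\delta)\le\sqrt2\,q^{11/2}\delta/\tau\qquad\mbox{for every }\delta>0 .
\]
\end{prop}

Suppose that $p_0$ is polylogarithmic and $J=[0,1]$. After a perturbation of size $\tau=n^cr_n\le1$, the algorithm is then selection consistent without Assumption G, whatever the original coefficient functions were. To see this, take $\delta=n^{c/2}r_n$ in Theorem \ref{thm2}.

\section{Examples}\label{sec:examples}

The examples are analytical; we report no simulations.

\begin{exam}\label{ex1}\rm
Let $U_1,\ldots,U_9,Z$ be independent random signs, independent of a uniform $T$. Put
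\[
X_j=U_j,\quad \beta_j(t)=1+t^j\quad(1\le j\le9),\qquad
X_l=\tfrac13\sum_{j=1}^9U_j+(-1)^lZ\quad(10\le l\le p),
\]
with $p\ge11$ and all other coefficients zero. Assumption X holds for $d=1$ with $C_{X2}=(3-\sqrt5)/2$. Also $J=[0,1]$, and $\delta_*$ is a positive constant. Our algorithm is therefore selection consistent under the rate conditions of Theorem \ref{thm2}.

On the other hand, $\Delta(j\mid\{0\})^2\le4$ for the true covariates, while $\Delta(l\mid\{0\})^2\ge9/2$ for all the others. By Lemma \ref{lem2}, the procedure of \cite{CHZ} selects an irrelevant covariate at its first step with probability tending to one. Moreover,
\[
X_{10}+X_{11}-\tfrac23\sum_{j=1}^9X_j=0 .
\]
So the sparse eigenvalue of order $p_0+2$ vanishes. This null vector has $\ell_1$ norm $6$ on $S_0$ and $2$ off $S_0$, so the restricted eigenvalue vanishes too.
\end{exam}

\begin{exam}\rm
In the first simulation model of \cite{CHZ}, taken from \cite{FMD}, the four coefficient functions are linearly independent, so no set is $0$-tied. In their second model, the only linear relation among the eight functions is $\beta_6=\beta_7$. For $d=1$ the only $0$-tied set is $\{6,7\}$, so $\cF$ has a single member. For $d=2$ no set is $0$-tied.
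\end{exam}

\begin{exam}\rm
Let $J=[0,1]$, and suppose that the $q=p_0-1$ coefficient functions other than the intercept span a space of dimension $\varrho$. The proof of Theorem \ref{thm3}(i) shows that a $0$-tied set carries at least $d$ independent linear relations. Hence the core is empty when $d=q-\varrho+1$. Assumption X(2) then concerns $2q-\varrho+1$ covariates besides the intercept, which agrees with the rank condition of \cite{DE}.

The core can be empty for much smaller $d$. If the functions form $q/2$ equal pairs, and different pairs are linearly independent, then $d=2$ suffices. The rank condition would ask for $d=q/2+1$.
\end{exam}

\section{Proofs}\label{sec:proofs}

We use the following standard facts.
\begin{description}
\item{(F1)} (Bernstein's inequality; \cite[Theorem 2.10]{BLM}.) Let $\xi_i$ be i.i.d.\ with $\RE|\xi|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$. This holds if $\RE\xi^2\le v$ and $|\xi|\le b$. Then $|n^{-1}\sum_i\xi_i-\RE\xi|\le(2vx/n)^{1/2}+bx/n$ with probability at least $1-2e^{-x}$.
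\item{(F2)} (Matrix Chernoff bound; \cite{Tropp}.) Let $V_i\in\RR^k$ be i.i.d.\ with $|V|^2\le b$ and $\RE VV^T\succeq\lambda I$. Then $n^{-1}\sum_iV_iV_i^T\succeq(\lambda/2)I$ with probability at least $1-k\exp\{-n\lambda/(8b)\}$.
\item{(F3)} (\cite{HKZ}.) Let $P$ be an orthogonal projection of rank at most $k$ that depends only on the design. Under Assumption E, the error vector $\boldsymbol\epsilon=(\epsilon_1,\ldots,\epsilon_n)^T$ satisfies $|P\boldsymbol\epsilon|^2\le C_E(2k+3x)$ with probability at least $1-e^{-x}$.
\item{(F4)} (\cite{Schumaker}.) Let $b=(b_1,\ldots,b_L)^T$ be $\sqrt L$ times the B-spline basis. Then $|b(t)|^2\le L$, each $b_k$ is supported on an interval of length at most $C/L$, and $\int bb^Tdt\succeq cI$. Every twice continuously differentiable $g$ is within $CL^{-2}\|g''\|_\infty$ of a spline in the sup norm.
\end{description}

Three lemmas are needed. Each assumes the conditions of Theorem \ref{thm1}, and they are proved in Section \ref{sec:lemmas}.

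\begin{lem}\label{lem1}
With probability tending to one:
\begin{description}
\item{(a)} $\lambda_{\min}(\hS_A)\ge C_{X2}/2$ for all $A=S_0\cup F$ with $\#F\le d$;
\item{(b)} $|\widehat\theta_z-\hS\beta(t_z)|_\infty\le C_2Q_z$ for all nodes $z$;
\item{(c)} $Q_z\le C_3r_n$ for all nodes of the cells that make up $J$.
\end{description}
\end{lem}

\begin{lem}\label{lem2}
Let $\cF$ be any family satisfying G(2). With probability tending to one, $|\widehat\Delta(l\mid S)-\Delta(l\mid S)|\le Cp_0r_n$ for all $S\in\cF$ and $l\notin S$.
\end{lem}

\begin{lem}\label{lem3}
If $\log\bp+nL^{-4}=o(\pi_n)$, then, with probability tending to one, $\EBIC(S_0\cup\{l\})>\EBIC(S_0)$ for all $l\notin S_0$.
\end{lem}

We also record the error of linear interpolation. By Assumption B, for $t$ in the closure of $I_k$ with coordinate $u$,
\begin{equation}\label{interp}
\big|\beta(t)-\phi_0(u)\beta(t_{(k,0)})-\phi_1(u)\beta(t_{(k,1)})\big|_1\le C_BL^{-2}.
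\end{equation}

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm3} and Proposition \ref{prop1}}

\noindent{\bf Proof of Theorem \ref{thm1}.}
We work on the event of Lemma \ref{lem1}.

(i) Let $l\notin S_0$, and take any $D$, $\gamma$ and $\psi$ allowed in (\ref{score}). Let $R$ be the corresponding value of the objective, and put
\[
w=e_l-\gamma-\sum_z\psi_z\beta(t_z).
\]
This vector is supported on $A=S_0\cup D\cup\{l\}$. Also $w_l=1$, because $\gamma$ and all the $\beta(t_z)$ vanish at $l$. By Lemma \ref{lem1}(a),
\[
|\hS w|_\infty\ge(\#A)^{-1/2}|\hS_Aw_A|\ge\tfrac12C_{X2}(p_0+d)^{-1/2}.
\]
By Lemma \ref{lem1}(b),
\[
|\hS w|_\infty\le\Big|\hS(e_l-\gamma)-\sum_z\psi_z\widehat\theta_z\Big|_\infty+C_2\sum_zQ_z|\psi_z|\le(1+C_2)R .
\]
This proves (i) with $c_1=C_{X2}/(2+2C_2)$.

(ii) Put $H=S_0\setminus S$. As $H$ is not $\delta$-tied, there are $l\in H$ and $D\subset H\setminus\{l\}$ with $\#D<d$ such that $\delta_l(H')>\delta$, where $H'=H\setminus(D\cup\{l\})$. In particular, $J$ is nonempty. Apply the Hahn--Banach and Riesz representation theorems in $C(J)$. They give a signed measure $\nu$ on $J$, of total variation at most $1/\delta$, with
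\[
\int\beta_l\,d\nu=1,\qquad\int\beta_j\,d\nu=0\quad(j\in H').
\]
Hence $\int\beta\,d\nu=e_l-\gamma$ for some $\gamma$ supported on $S\cup D$.

Assign each point of $J$ to one of the cells making up $J$ whose closure contains it. Let $\psi_{(k,s)}$ be the $\nu$-integral of $\phi_s(u)$ over the points assigned to $I_k$, and let $\psi$ vanish at the nodes of all other cells. Since $\phi_0$ and $\phi_1$ are nonnegative and sum to one, $|\psi|_1\le1/\delta$. By (\ref{interp}),
\[
\Big|e_l-\gamma-\sum_z\psi_z\beta(t_z)\Big|_1\le C_BL^{-2}/\delta .
\]
The entries of $\hS$ are bounded by $C_{X1}^2$. Lemma \ref{lem1}(b) and (c) therefore give
\[
R(l\mid S)\le C_{X1}^2C_BL^{-2}/\delta+(C_2+1)C_3r_n/\delta\le C_1r_n/\delta .
\]

(iii) By (i), (\ref{threshold}) and induction, each certified step adds a member of $S_0$. When no certified step is available, (ii) shows that $S_0\setminus\widehat S$ is empty or $\delta$-tied. In both cases it lies in $\cK_d(\delta)$. \hfill$\Box$

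\medskip\noindent{\bf Proof of Theorem \ref{thm2}.}
By Chebyshev's inequality, $n^{-1}|{\bf Y}|^2\le C$ with probability tending to one. We work on this event and on those of Theorem \ref{thm1} and Lemmas \ref{lem2} and \ref{lem3}. Suppose that the current set $S$ is contained in $S_0$.

If a certified step is taken, it adds a member of $S_0$ by Theorem \ref{thm1}(i).

Suppose that none is available and $S\ne S_0$. Then $S\in\cF$ by Theorem \ref{thm1}(ii). By G(1) and Lemma \ref{lem2}, for large $n$ the maximizer $l^*$ belongs to $S_0$, and $\widehat\Delta(l^*\mid S)\ge\kappa_n/2$. Use $-\log(1-x)\ge x$ and $\widehat\sigma_S^2\le n^{-1}|{\bf Y}|^2$ to obtain
\[
\EBIC(S)-\EBIC(S\cup\{l^*\})\ge n\widehat\Delta(l^*\mid S)^2/\widehat\sigma_S^2-\pi_n\ge cn\kappa_n^2-\pi_n .
\]
The right side is positive for large $n$, because $\pi_n\le Cnr_n^2=o(n\kappa_n^2)$. So $l^*$ is added.

After $p_0-1$ steps we have $S=S_0$. No certified step is then available, by Theorem \ref{thm1}(i), and the RSS step is rejected, by Lemma \ref{lem3}. \hfill$\Box$

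\medskip\noindent{\bf Proof of Theorem \ref{thm3}.}
All the variables $U_j$ and $Z_k$ below are independent random signs, independent of $(T,\epsilon)$. Covariates that are not specified are further independent signs.

(i) Consider the space of relations
\[
\Big\{c\in\RR^{\cK}:\ \sum_{j\in\cK}c_j\beta_j\equiv0\Big\}.
\]
Let $N$ be a matrix whose columns form a basis of it, and let $N_j^T$ be the row of $N$ with index $j$. Take $F\subset\cK$ with $\#F\le d$, and $l\in F$. The core is $0$-tied, so there is a relation with $c_l=1$ that vanishes on $F\setminus\{l\}$. Hence the vectors $N_j$, $j\in F$, are linearly independent. Note also that $\#\cK>d$, since otherwise the definition would force $\beta_l\equiv0$. So $N$ has at least $d$ columns.

Give each $j\in\cK$ its own partner index $j'\notin S_0$. With $Z$ a vector of signs, put
\[
X_j=U_j-N_j^TZ,\qquad X_{j'}=U_j+N_j^TZ\qquad(j\in\cK).
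\]
Since $\sum_{j\in\cK}\beta_j(t)N_j=0$ for every $t$,
\[
\sum_{j\in\cK}\beta_j(T)X_j=\sum_{j\in\cK}\beta_j(T)X_{j'} .
\]
The second model moves the coefficient $\beta_j$ from $j$ to $j'$ for every $j\in\cK$. It gives the same $Y$, and $S_0\cap S_0'=S_0\setminus\cK$.

It remains to check X(2). The variables $X_j$ ($j\in\cK$) and $X_{j'}$ ($j\in F$) span the same space as $U_j-N_j^TZ$ ($j\in\cK$) and $N_j^TZ$ ($j\in F$). The latter are linearly independent. There are finitely many sets $F$, so X(2) holds for $S_0$ with a constant free of $n$ and $p$. The symmetry $Z\mapsto-Z$ gives X(2) for $S_0'$.

(ii) Let $M=\lfloor p/2\rfloor$, and put
\[
X_{2k-1}=U_1+Z_k,\qquad X_{2k}=U_2-Z_k\qquad(1\le k\le M).
\]
Fix a twice continuously differentiable $g:\RR\to[0,1]$, supported in $[0,1]$, with maximum $1$. Put $h=\frac12(\log p/n)^{1/5}$. In model $k$, let
\[
\beta_{2k-1}(t)=1+h^2g(t/h),\qquad\beta_{2k}(t)=1,
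\]
and let all other coefficients vanish. Assumption B holds with an absolute constant. The Gram matrix of $X_{2k-1}$, $X_{2k}$ and a member of another pair has eigenvalues $2$ and $2\pm\sqrt2$. So X(2) holds for $d=1$ with $C_{X2}=1/2$.

The range of $\beta_{2k-1}$ is $[1,1+h^2]$. The two distances in (\ref{margin}) are therefore $h^2/2$ and $h^2/(2+h^2)$. Thus $\delta_*\ge h^2/3$, as claimed.

The regression functions of models $k$ and $k'$ differ by $h^2g(T/h)(Z_k-Z_{k'})$. The Kullback--Leibler divergence between the two samples is at most $nh^5=(\log p)/32$. By Fano's inequality, the average error probability over the $M$ models is at least
\[
1-\frac{(\log p)/32+\log2}{\log M},
\]
which exceeds $1/2$ for large $p$.

(iii) Put
\[
X_1=U_1-(1+T)Z_1,\quad X_2=U_2+Z_1,\quad X_3=U_1+(1+T)Z_1,\quad X_4=U_2-Z_1 .
\]
Then $X_1+(1+T)X_2=X_3+(1+T)X_4$. Given $T=t$, any three of the four covariates form an invertible linear image of $(U_1,U_2,Z_1)$, and the map is continuous in $t\in[0,1]$. So X(2) holds for both supports $\{0,1,2\}$ and $\{0,3,4\}$. The coefficient functions $1$ and $1+t$ are linearly independent on every interval. \hfill$\Box$

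\medskip\noindent{\bf Proof of Proposition \ref{prop1}.}
The perturbation adds at most $q^2\cdot\tau q^{-4}(1+\pi^2q^2)\le11\tau$ to the sum in Assumption B.

For a function $g$, let $c(g)\in\RR^q$ have entries $2\int_0^1g(t)\cos(k\pi t)\,dt$, $1\le k\le q$. Bessel's inequality gives $|c(g)|\le\sqrt2\|g\|_\infty$. Fix $l$ and condition on the $\xi_{jk}$ with $j\ne l$. Choose a unit vector $v$ orthogonal to the $q-1$ vectors $c(\beta_j)$, $j\in S_0\setminus\{0,l\}$. Then
\[
\delta_l(S_0\setminus\{0,l\})\ge|v^Tc(\beta_l)|/\sqrt2 .
\]
Some coordinate of $v$ has modulus at least $q^{-1/2}$. Hence $v^Tc(\beta_l)$ has a conditional density bounded by $q^{9/2}/(2\tau)$. The distance above is thus at most $\delta$ with probability at most $\sqrt2q^{9/2}\delta/\tau$. Sum over the $q$ values of $l$. \hfill$\Box$

\subsection{Proofs of lemmas}\label{sec:lemmas}

The condition $p_0r_n^2\to0$ implies $L\to\infty$ and $p_0L\log\bp=o(n)$. In particular, $L\le\bp$ for large $n$.

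\medskip\noindent{\bf Proof of Lemma \ref{lem1}.}
(a) We have $\Sigma_A=\RE\Sigma_A(T)\succeq C_{X2}I$ and $|X_A|^2\le C_{X1}^2(p_0+d)$. Apply (F2) to each of the at most $(p+2)^d$ sets $A$, and use $p_0\log\bp=o(n)$.

(b) Fix $z=(k,s)$ and $m$. Write $a=a^{z,m}$ and $\|a\|_*^2=(L/n)\sum_ia_i^2$. By (\ref{interp}), for $T_i\in I_k$,
\[
Y_i=\sum_{s'=0}^1\phi_{s'}(u_i)X_{i\cdot}^T\beta(t_{(k,s')})+\rho_i+\epsilon_i,\qquad|\rho_i|\le CL^{-2}.
\]
So the $m$th coordinate of $\widehat\theta_z-\hS\beta(t_z)$ equals
\[
\sum_{s'=0}^1\Big\{\frac Ln\sum_ia_i\phi_{s'}(u_i)X_{i\cdot}-1\{s'=s\}\hS e_m\Big\}^T\beta(t_{(k,s')})
+\frac Ln\sum_ia_i\rho_i+\frac Ln\sum_ia_i\epsilon_i .
\]
The first term is at most $2C_BQ_z$ in modulus, by H\"older's inequality.

By (F1), with probability tending to one, every cell contains at most $Cn/L$ observations. The Cauchy--Schwarz inequality then bounds the second term by $CL^{-2}\|a\|_*$.

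Given the design, the weights are fixed, so the third term is sub-Gaussian with variance proxy $C_E(L/n)\|a\|_*^2$. With probability tending to one, it is at most $C(L\log\bp/n)^{1/2}\|a\|_*$ in modulus for all $2L(p+1)$ pairs $(z,m)$.

Since $r_n\|a\|_*\le Q_z$, part (b) follows.

(c) It is enough to exhibit weights $a$ with $Q_{z,m}(a)\le Cr_n$. Let $I_k$ be a cell on which (\ref{transport}) holds, and let $t\in I_k$. Taking $v$ in the kernel of $\Sigma(t)$ shows that $\Sigma e_m$ lies in the range of $\Sigma(t)$. Put $v(t)=\Sigma(t)^+\Sigma e_m$, where $^+$ denotes the pseudo-inverse. Then $\Sigma(t)v(t)=\Sigma e_m$, and (\ref{transport}) with $v=v(t)$ gives $v(t)^T\Sigma(t)v(t)\le C_J$. Thus $\alpha=v(T)^TX$ satisfies, on $\{T\in I_k\}$,
\[
\RE(\alpha X\mid T)=\Sigma e_m,\qquad\RE(\alpha^2\mid T)\le C_J .
\]
The variable $\alpha$ may be heavy tailed, so we truncate it: $\bar\alpha=\alpha1\{|\alpha|\le1/r_n\}$. Since $|\alpha-\bar\alpha|\le r_n\alpha^2$,
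\begin{equation}\label{trunc}
|\RE(\bar\alpha X\mid T)-\Sigma e_m|_\infty\le C_{X1}C_Jr_n .
\end{equation}

The functions $K_0(u)=4-6u$ and $K_1(u)=6u-2$ satisfy $\int_0^1K_s\phi_{s'}\,du=1\{s=s'\}$. Let $\bar\alpha_i$ be the value of $\bar\alpha$ at the $i$th observation, and define
\[
a_i=\bar\alpha_i\,K_s(u_i)\,1\{T_i\in I_k\}/f_T(T_i).
\]
These weights depend on unknown quantities. This is harmless, as they serve only to bound the minimum of (\ref{weights}).

Consider the i.i.d.\ variables $\xi_i=La_i\phi_{s'}(u_i)X_{ij}$. By (\ref{trunc}),
\[
|\RE\xi_i-1\{s=s'\}\Sigma_{jm}|\le Cr_n,\qquad\RE\xi_i^2\le CL,\qquad|\xi_i|\le CL/r_n .
\]
Apply (F1) with $x=5\log\bp$, and note that $Lx/n\le5r_n^2$. The sample mean of the $\xi_i$ then differs from its expectation by at most
\[
C(Lx/n)^{1/2}+CLx/(nr_n)\le Cr_n .
\]

Next consider $\xi_i=La_i^2$. Here $\RE\xi_i\le C$ and $0\le\xi_i\le CL/r_n^2$, so $\RE\xi_i^2\le CL/r_n^2$. With the same $x$, (F1) gives $\|a\|_*^2\le C$. It also gives $|\hS_{jm}-\Sigma_{jm}|\le Cr_n$.

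There are $O(\bp^3)$ choices of $(z,m,j,s')$, and each bound fails with probability at most $2\bp^{-5}$. So all of them hold simultaneously with probability tending to one. Substituting them in (\ref{weights}) proves (c). \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem2}.}
Let $A$ range over the sets $S$ and $S\cup\{l\}$ with $S\in\cF$. Write ${\bf m}_A\in\RR^n$ for the sample values of $m_A$, and put $x=p_0+5\log\bp$. Then $Lx=o(n)$ and $p_0Lx/n\le Cp_0^2r_n^2$.

Consider the vector $V_A=(b_k(T)X_j)_{k\le L,\,j\in A}$. By Assumptions T and X and (F4), for $A=S_0\cup\{l\}$ we have $\RE V_AV_A^T\succeq cI$ and $|V_A|^2\le Cp_0L$. By (F2), with probability tending to one, the sample Gram matrices of all these vectors have smallest eigenvalue at least $c/2$. The bound passes to subsets of $S_0\cup\{l\}$.

For $j\in A$, the variable $\xi=b_k(T)X_j(Y-m_A)$ has mean zero, by the definition of $m_A$. By Assumption B and G(2), $Y-m_A$ is $\epsilon$ plus a bounded term. Hence $\RE|\xi|^h\le C^hh!\,L^{h/2-1}$ for all integers $h\ge2$. There are at most $C2^{p_0}\bp^3$ triples $(A,j,k)$. By (F1), all the sample means of these variables are at most $C(x/n)^{1/2}$ in modulus, with probability tending to one. Together with the eigenvalue bound, this gives
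\[
n^{-1}|P_A({\bf Y}-{\bf m}_A)|^2\le Cp_0Lx/n\le Cp_0^2r_n^2 .
\]
By G(2) and (F4), $n^{-1/2}|{\bf m}_A-P_A{\bf m}_A|\le CL^{-2}$. Therefore
\begin{equation}\label{fit}
n^{-1/2}|P_A{\bf Y}-{\bf m}_A|\le Cp_0r_n .
\end{equation}

Now let $g=m_{S\cup\{l\}}-m_S$, which is bounded, and let ${\bf g}$ be its vector of sample values. Apply (F1) to $g^2$. With probability tending to one, uniformly in $S$ and $l$,
\[
\big|n^{-1}|{\bf g}|^2-\|g\|^2\big|\le C\big\{\|g\|(x/n)^{1/2}+x/n\big\}.
\]
Treating the cases $\|g\|^2\ge x/n$ and $\|g\|^2<x/n$ separately gives
\[
\big|n^{-1/2}|{\bf g}|-\|g\|\big|\le C(x/n)^{1/2}\le Cp_0r_n .
\]
Finally, $\widehat\Delta(l\mid S)=n^{-1/2}|P_{S\cup\{l\}}{\bf Y}-P_S{\bf Y}|$ and $\Delta(l\mid S)=\|g\|$. The lemma follows from (\ref{fit}) and the triangle inequality. \hfill$\Box$

\medskip\noindent{\bf Proof of Lemma \ref{lem3}.}
By Assumption B and (F4), ${\bf Y}={\bf f}+\boldsymbol\rho+\boldsymbol\epsilon$, where $P_{S_0}{\bf f}={\bf f}$ and $|\boldsymbol\rho|^2\le CnL^{-4}$. We have $n^{-1}|\boldsymbol\epsilon|^2-\RE\epsilon^2\to0$ in probability, and $\RE|P_{S_0}\boldsymbol\epsilon|^2\le Cp_0L=o(n)$. So $\widehat\sigma_{S_0}^2\ge c$ with probability tending to one.

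The projection $P_{S_0\cup\{l\}}-P_{S_0}$ has rank at most $L$ and annihilates ${\bf f}$. Apply (F3) with $x=2\log\bp$. With probability tending to one,
\[
\max_{l\notin S_0}n\big(\widehat\sigma_{S_0}^2-\widehat\sigma_{S_0\cup\{l\}}^2\big)\le C(L+\log\bp+nL^{-4})=o(\pi_n).
\]
Since $\pi_n=o(n)$, it follows that $n\log(\widehat\sigma_{S_0}^2/\widehat\sigma_{S_0\cup\{l\}}^2)=o(\pi_n)$ uniformly in $l$. This is smaller than the increase $\pi_n$ in the penalty. \hfill$\Box$

\end{document}
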